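\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reps}{R_{\mathrm{ap},\eps}}
\newcommand{\Ceps}{C_{\mathrm{ap},\eps}}
\newcommand{\Geps}{G_{\mathrm{ap},\eps}}
\newcommand{\sap}{\sigma_{\mathrm{ap}}}
\newcommand{\sr}{\sigma_{\mathrm r}}
\newcommand{\Xf}{\X_{\mathrm{fin}}}
\newcommand{\Dp}{\mathbb D_{p,\eps}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

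\title[The Gap Between Koopman Pseudospectra]{The Gap Between Closed And
Regularized Koopman Approximate Point Pseudospectra In $L^p$ For
$1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\K_F$ be a bounded Koopman operator on $L^p(\X,\omega)$, with
$1<p<\infty$, $\X$ compact metric and $\omega$ finite. Its approximate point
$\eps$-pseudospectrum has a closed version $\Ceps$ and a regularized version
$\Reps$, and strict residual tests converge to the latter. We ask what they can
miss. We prove that $\Ceps=\Reps\cup S$ for a compact, possibly empty, set
$S\subset\{|z|<1-\eps\}$ which is cyclic in the sense of Perron--Frobenius
theory and which omits the origin if $p>2$. Conversely, every set with these
properties equals $\Ceps\setminus\Reps$ for a continuous self-map of $[0,1]$
with Lebesgue measure. For $0<\eps<1$ the difference can therefore be an annulus
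or the vertex set of a regular polygon, and it can contain the origin exactly
when $p\le2$. It is empty for injective maps and for $\eps\ge1$; in these cases
one limit can be removed from the general Solvability Complexity Index upper
bounds for $\Ceps$. For suitable $\eps$, it is non-empty for explicit
real-analytic expanding circle maps.
\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Koopman operators $\cdot$ pseudospectra $\cdot$ lower norm
$\cdot$ cyclic sets $\cdot$ $L^p$-spaces $\cdot$ Solvability Complexity Index
\end{center}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The operator $\K_Ff=f\circ F$ was introduced by Koopman \cite{Koo31} for
conservative mechanics, where it is unitary. Its use in data analysis, following
Mezi\'c \cite{Mez05}, includes dissipative and noninvertible maps $F$. The
operator is then far from normal, and the quantity that can be estimated from
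data is the residual $\|\K_Ff-zf\|$ of a normalized observable. Its infimum is
the lower norm $\nu_F(z)$.

Two compact sets are attached to a tolerance $\eps>0$. Colbrook and Townsend
\cite{CT24} compute the closure of $\{\nu_F<\eps\}$, and Colbrook, Mezi\'c and
Stepanenko \cite{CMS24} study approximate point spectral problems in $L^2$
through the Solvability Complexity Index (SCI) of \cite{Han11}. Sorg
\cite{Sor25} extends the upper bounds to $L^p$, $1<p<\infty$, and separates
\[
 \Reps(\K_F)=\overline{\{\nu_F<\eps\}}
 \qquad\text{from}\qquad
 \Ceps(\K_F)=\{\nu_F\le\eps\};
\]
see \cite{Sor26} for the endpoint spaces. He proves that the two sets agree for
measure-preserving maps, and otherwise spends one more limit on the second. He
also notes that they can differ for general bounded operators, but gives no
Koopman operator for which they do.

For ordinary pseudospectra the corresponding question is settled on $L^p$. By
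results of Globevnik \cite{Glo76} and Shargorodsky \cite{Sha08}, the resolvent
norm of a bounded operator has no local maximum there, so the two definitions
agree; see also \cite{CWCL13,LS23}. This gives no information on the lower norm
inside the spectrum. There it may have positive local minima, as is familiar
from rectangular matrices \cite{WT02}. On the other hand, the \emph{zeros} of
$\nu_F$ are classical. Ridge \cite{Rid73} showed that the approximate point
spectrum of an $L^p$-composition operator is rotation invariant off the unit
circle and is a union of subgroups on it. More generally, lattice homomorphisms
have cyclic approximate point spectrum \cite[Section~V.4]{Sch74}.

These results leave the following question, which to our knowledge has not been
considered.
\begin{align*}
 \textbf{Q: }&\text{Which sets can be lost when the closed approximate point}\\
 &\text{pseudospectrum of a Koopman operator is regularized?}
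\end{align*}
We work on $L^p(\X,\omega)$, $1<p<\infty$, with $\X$ compact metric and $\omega$
finite. A set $S\subset\mathbb C$ is \emph{cyclic} if $re^{i\alpha}\in S$,
$r\ge0$, implies $re^{ij\alpha}\in S$ for all $j\in\mathbb Z$. Put
\[
 \Dp:=\begin{cases}
 \{z:|z|<1-\eps\},&1<p\le2,\\
 \{z:0<|z|<1-\eps\},&2<p<\infty.
 \end{cases}
\]
Theorem~\ref{thm:structure} shows that every bounded Koopman operator satisfies
\[
 \Ceps(\K_F)=\Reps(\K_F)\cup S
 \quad\text{for some compact cyclic }S\subset\Dp .
\]
Theorem~\ref{thm:realization} shows that every such $S$ occurs, with the union
disjoint, for a continuous interval map. The first result rests on an extension
of cyclicity from the zeros of $\nu_F$ to all of its local minima. The second
uses piecewise affine maps for which the inequality $\nu_F(z)\ge\eps$ reduces to
a scalar inequality.

\section{Preliminaries And Definitions}

Throughout, $1<p<\infty$, $p'$ is the conjugate exponent, $\eps>0$, $\X$ is a
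compact metric space, and $\omega\ne0$ is a finite Borel measure. The map
$F:\X\to\X$ is Borel and satisfies $F_\#\omega=\rho_F\,\omega$ with
$\rho_F\in L^\infty$. This is the condition for $\K=\K_F$ to be bounded, and
\begin{equation}\label{eq:density}
 \|\K f\|_p^p=\int_\X|f|^p\rho_F\,d\omega .
\end{equation}
We write $\mathbb T$ for the unit circle and $E_q$ for the group of $q$-th roots
of unity.

\begin{definition}[The gap]
Let $\nu_F(z):=\inf_{\|f\|_p=1}\|\K f-zf\|_p$ and $\sap(\K):=\{\nu_F=0\}$. With
$\Reps$ and $\Ceps$ as in the introduction, the \emph{gap} at level $\eps$ is
\[
 \Geps(\K):=\Ceps(\K)\setminus\Reps(\K).
\]
\end{definition}

The function $\nu_F$ is $1$-Lipschitz. In the Hausdorff metric,
$C_{\mathrm{ap},t}$ tends to $\Reps$ as $t\uparrow\eps$ and to $\Ceps$ as
$t\downarrow\eps$. The gap is therefore also the jump of the approximate point
pseudospectrum at the tolerance $\eps$.

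\begin{lemma}[Elementary properties]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[i)] $z\in\Geps(\K)$ if and only if $\nu_F(z)=\eps$ and $\nu_F\ge\eps$
near $z$.
\item[ii)] If countably many Borel sets $\X_j$ of positive measure partition
$\X$ up to null sets and $F(\X_j)\subset\X_j$, then
$\nu_F=\inf_j\nu_{F|\X_j}$.
\item[iii)] $\nu_F(0)^p=\operatorname{ess\,inf}\rho_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) restates the definition. In ii), $\K$ is the $\ell^p$-direct sum of its
restrictions. Part iii) follows from \eqref{eq:density}.
\end{proof}

We use the following known result, which applies because $L^p$ is uniformly
convex.

\begin{theorem}[Strong maximum property \cite{Glo76,Sha08},
{\cite[Theorem~1.2]{CWCL13}}]\label{thm:maximum}
Let $T$ be bounded on $L^p(\X,\omega)$. If $\|(T-z)^{-1}\|\le C$ on an open
subset of the resolvent set, then $\|(T-z)^{-1}\|<C$ on that subset.
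\end{theorem}

\section{Constraints On The Gap In \texorpdfstring{$L^p(\X,\omega)$}{Lp}}

\subsection{Localization}

Put $\sr(\K):=\sigma(\K)\setminus\sap(\K)$. Since $\sap(\K)$ is closed and
contains $\partial\sigma(\K)$, the set $\sr(\K)$ is open and its boundary lies
in $\sap(\K)$.

\begin{proposition}[Gaps require noninvertibility]\label{prop:location}
\leavevmode
\begin{enumerate}
\item[i)] If $z\in\sr(\K)$, then $|z|<1$ and $F_\#(h\omega)=z\,h\omega$ for
some non-zero $h\in L^{p'}$. The map $F$ is not injective on any Borel set
outside which $h$ vanishes a.e.
\item[ii)] $\Geps(\K)\subset\sr(\K)\cap\{|z|<1-\eps\}$.
\end{enumerate}
In particular, the gap is empty if $F$ is injective outside a null set.
\end{proposition}

\begin{proof}
For $z\in\sr(\K)$, the range of $\K-z$ is closed and proper. Hence some non-zero
$h\in L^{p'}\subset L^1$ satisfies $\int(\K f)h\,d\omega=z\int fh\,d\omega$ for
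all $f\in L^p$, that is, $F_\#(h\omega)=z\,h\omega$. Pushing forward does not
increase total variation, so $|z|\le1$. Since $\sr(\K)$ is open, $|z|<1$. An
injective Borel map sends Borel sets to Borel sets \cite[Theorem~15.1]{Kec95}
and therefore preserves total variation. Injectivity on a set carrying $h\omega$
would thus give $|z|=1$. This proves i).

Let $z\in\Geps(\K)$. On the resolvent set, $1/\nu_F$ is the resolvent norm, so
Lemma~\ref{lem:basic} and Theorem~\ref{thm:maximum} give $z\in\sigma(\K)$. As
$\nu_F(z)>0$, we have $z\in\sr(\K)$. By i), a shortest segment from $z$ to
$\mathbb T$ contains a point $w\in\partial\sr(\K)\subset\sap(\K)$. For $z'\ne z$
on this segment and close to $z$,
\[
 \eps\le\nu_F(z')\le|z'-w|<|z-w|\le1-|z|.\qedhere
\]
\end{proof}

\subsection{Cyclicity At Local Minima}

Let $\Xf$ be the set of points with finite forward orbit, let $\X_\infty$ be its
complement, and let $P\subset\Xf$ be the set of periodic points. All three are
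Borel sets mapped into themselves by $F$.

The next lemma says that a spectral parameter with variable argument gives no
smaller residual than the best constant one. The sets used in its proof are a
version of the marker sets of Slaman and Steel; see \cite[Section~6]{KM04}.

\begin{lemma}[Variable phases]\label{lem:phase}
Let $\vartheta:\X\to[-\eta,\eta]$ be Borel. For $z\in\mathbb C$ and $f\in L^p$,
\begin{equation}\label{eq:phase}
 \|\K f-ze^{i\vartheta}f\|_p\ge\min_{|t|\le\eta}\nu_F(ze^{it})\,\|f\|_p .
\end{equation}
Moreover, if $\omega(\Xf)=0$, then $\nu_F(z)$ depends only on $|z|$.
\end{lemma}

\begin{proof}
We split the proof into two steps.

\step{Step 1: a cohomological equation:}
For $x\in\Xf$, let $\vartheta_0(x)$ be the mean of $\vartheta$ over the cycle in
which the orbit of $x$ ends. Put $\vartheta_0=0$ on $\X_\infty$. Then
$\vartheta_0\circ F=\vartheta_0$ and $|\vartheta_0|\le\eta$. Choose a Borel
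injection $\iota:\X\to[0,1]$ and consider the invariant function
$\ell:=\liminf_j\iota\circ F^j$. Define
\[
 A_0:=\{x\in P:\iota(x)=\ell(x)\},\qquad
 A_n:=\{x\in\X_\infty:0<|\iota(x)-\ell(x)|<1/n\}\quad(n\ge1).
\]
The set $A_0$ contains exactly one point of each cycle. The sets $A_n$, $n\ge1$,
decrease to $\emptyset$. Every infinite forward orbit meets each of them,
because the values of $\iota$ along it are distinct and accumulate at $\ell$.

Let $t_n(x)\ge0$ be the first time at which the orbit of $x$ is in
$A_0\cup A_n$, and put
\[
 \psi_n(x):=\sum_{0\le j<t_n(x)}(\vartheta-\vartheta_0)(F^jx).
\]
Then
\begin{equation}\label{eq:cohom}
 \psi_n-\psi_n\circ F=\vartheta-\vartheta_0\qquad\text{on }\X\setminus A_n .
\end{equation}
Outside $A_0\cup A_n$ this follows from $t_n\circ F=t_n-1$. On $A_0$ it holds
because $\vartheta-\vartheta_0$ has sum zero over each cycle.

\step{Step 2: change of gauge:}
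Put $f_n:=e^{i\psi_n}f$. By \eqref{eq:cohom}, the functions
$|\K f_n-ze^{i\vartheta_0}f_n|$ and $|\K f-ze^{i\vartheta}f|$ agree outside
$A_n$. Both are bounded by $|\K f|+|zf|$, so
\begin{equation}\label{eq:gauge}
 \|\K f_n-ze^{i\vartheta_0}f_n\|_p\longrightarrow\|\K f-ze^{i\vartheta}f\|_p,
 \qquad \|f_n\|_p=\|f\|_p .
\end{equation}
It is therefore enough to prove \eqref{eq:phase} for invariant phases. If such a
phase takes finitely many values, multiplication by the indicator of each level
set commutes with $\K$. Apply the definition of $\nu_F$ on each level set and
sum the $p$-th powers. A general invariant phase is a uniform limit of finitely
valued ones with values in $[-\eta,\eta]$.

If $\omega(\Xf)=0$, then $\vartheta_0=0$ a.e. Taking $\vartheta\equiv t$ in
\eqref{eq:gauge} gives $\nu_F(ze^{it})\ge\nu_F(z)$ for all $z$ and $t$, which
proves the last assertion.
\end{proof}

The classical proof of cyclicity raises the phase of an eigenfunction to the
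$j$-th power \cite[Section~V.4]{Sch74}. This operation can increase a non-zero
residual. We show that at a local minimum the increase vanishes along every
minimizing sequence.

\begin{theorem}[Cyclicity at local minima]\label{thm:cyclic}
Let $z=re^{i\alpha}$, $r>0$, be a local minimum of the restriction of $\nu_F$ to
$r\mathbb T$. Then
\[
 \nu_F(re^{ij\alpha})\le\nu_F(z)\qquad\forall j\in\mathbb Z .
\]
\end{theorem}

\begin{proof}
Choose $s\in(0,1)$ with $\nu_F(ze^{it})\ge\nu_F(z)$ for $|t|\le s\pi$. For
$a,b\ge0$ put
\[
 H(a,b,t):=|ae^{it}-b|^p,\qquad
 \Delta(a,b,t):=H(a,b,t)-H(a,b,(1-s)t).
\]
For $|t|\le\pi$ we have $\Delta\ge0$, with equality only if $abt=0$. In that
case $H(a,b,jt)=H(a,b,t)$. Fix $j\in\mathbb Z$ and $\gamma>0$. Compactness of
$\{a^p+b^p=1,\ |t|\le\pi\}$ and homogeneity give a constant $C$ such that
\begin{equation}\label{eq:H}
 H(a,b,jt)\le H(a,b,t)+\gamma(a^p+b^p)+C\Delta(a,b,t),\qquad|t|\le\pi .
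\end{equation}

Let $\|f\|_p=1$. Write $f=|f|\chi$ with $\chi:\X\to\mathbb T$ Borel, and define
$\vartheta:\X\to(-\pi,\pi]$ by $\chi\circ F=e^{i\alpha}e^{i\vartheta}\chi$. With
$a:=|\K f|$, $b:=r|f|$ and $\tilde f:=|f|\chi^j$, we have pointwise
\begin{gather*}
 |\K f-zf|^p=H(a,b,\vartheta),\qquad
 |\K f-ze^{is\vartheta}f|^p=H(a,b,(1-s)\vartheta),\\
 |\K\tilde f-re^{ij\alpha}\tilde f|^p=H(a,b,j\vartheta).
\end{gather*}
Lemma~\ref{lem:phase}, applied to $s\vartheta$, yields
\[
 \int_\X\Delta(a,b,\vartheta)\,d\omega\le\|\K f-zf\|_p^p-\nu_F(z)^p .
\]
Integrate \eqref{eq:H} and let $f$ run through a minimizing sequence for
$\nu_F(z)$. This gives
\[
 \nu_F(re^{ij\alpha})^p\le\nu_F(z)^p+\gamma(\|\K\|^p+r^p).
\]
Letting $\gamma\downarrow0$ finishes the proof.
\end{proof}

\subsection{The Origin And The Boundary Circle}

To obtain a compact subset of $\Dp$, we must keep the closure of the gap away
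from $\partial\Dp$.

\begin{proposition}[The origin for $p>2$]\label{prop:origin}
If $\nu_F(0)<1$, then for $|z|<1$,
\begin{equation}\label{eq:origin}
 \nu_F(z)^p\le(1-|z|^2)^p\,\nu_F(0)^p+(1+\|\K\|^2)^p\,|z|^p .
\end{equation}
Consequently, $0\notin\overline{\Geps(\K)}$ whenever $p>2$.
\end{proposition}

\begin{proof}
Let $\nu_F(0)<b<1$. The set $\{\rho_F<b^p\}$ has positive measure, whereas
$\rho_F\ge1$ a.e.\ on the set of fixed points. The non-fixed points are covered
by the sets $O\setminus F^{-1}(O)$, with $O$ in a countable base of $\X$. Hence
there is a set $A\subset\{\rho_F<b^p\}$ of positive measure with
$A\cap F^{-1}(A)=\emptyset$.

Put $u:=\one_A/\|\one_A\|_p$ and $f:=u+\bar z\,\K u$. The support of $\K u$ is
disjoint from those of $u$ and $\K^2u$. Thus $\|f\|_p\ge1$, and the two terms in
\[
 \K f-zf=(1-|z|^2)\K u+(\bar z\,\K^2u-zu)
\]
have disjoint supports. Since $\|\K u\|_p\le b$, letting $b\downarrow\nu_F(0)$
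proves \eqref{eq:origin}.

Suppose that $p>2$ and $0\in\overline{\Geps(\K)}$. Then $\nu_F(0)=\eps$, and
$\eps<1$ by Proposition~\ref{prop:location}. The right-hand side of
\eqref{eq:origin} is $\eps^p-p\eps^p|z|^2+o(|z|^2)$. Hence $\Reps(\K)$ contains
a neighbourhood of $0$, a contradiction.
\end{proof}

\begin{proposition}[The boundary circle]\label{prop:boundary}
The closure of $\Geps(\K)$ is contained in $\{|z|<1-\eps\}$.
\end{proposition}

\begin{proof}
Otherwise, by Proposition~\ref{prop:location}, there is
$z\in\overline{\Geps(\K)}$ with $r:=|z|=1-\eps>0$. By continuity,
$\nu_F(z)=\eps$.

\step{Step 1: removal of the infinite orbits:}
Suppose that $\omega(\X_\infty)>0$. By Lemma~\ref{lem:phase},
$\nu_{F|\X_\infty}(r)=\nu_{F|\X_\infty}(z)\ge\eps$. The functional
$\|\K f-rf\|_p^p-\eps^p\|f\|_p^p$ on $L^p(\X_\infty)$ is therefore nonnegative,
and it vanishes at $f=1$. Differentiating there in the direction $\one_A$,
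$A\subset\X_\infty$, gives
\[
 p\eps^{p-1}\bigl(\omega(F^{-1}A)-\omega(A)\bigr)=0 .
\]
So $F$ preserves $\omega|_{\X_\infty}$, and
$\nu_{F|\X_\infty}(w)\ge1-|w|>\eps$ for all $w\in\Geps(\K)$. By
Lemma~\ref{lem:basic}, $\omega(\Xf)>0$ and each such $w$ lies in the gap of
$F|\Xf$. Replacing $\omega$ by $\omega|_{\Xf}$, we may assume that
$\omega(\X_\infty)=0$.

\step{Step 2: a wandering set:}
The spectrum is closed and contains the gap, so $z\in\sr(\K)$. Take $h$ from
Proposition~\ref{prop:location}. Since $F$ is injective on $P$, the function $h$
does not vanish a.e.\ outside $P$. Hence, for some $j\ge1$, there is a Borel set
$A\subset F^{-j}P\setminus F^{-(j-1)}P$ with $\int_Ah\,d\omega\ne0$. The sets
$A_n:=F^{-n}A$, $n\ge0$, are pairwise disjoint, and
\[
 r^n\Bigl|\int_Ah\,d\omega\Bigr|=\Bigl|\int_{A_n}h\,d\omega\Bigr|
 \le\omega(A_n)^{1/p}\,\|h\one_{A_n}\|_{p'} .
\]
The last factor tends to $0$, so $r^{-np}\omega(A_n)\to\infty$.

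\step{Step 3: a test function:}
Put $f:=\sum_{n\ge0}(r/z)^{n}\,r^{-\min\{n,N\}}\one_{A_n}$, a bounded function.
The residual $|\K f-zf|$ equals $r$ on $A_0$, vanishes on $A_1,\dots,A_N$, and
equals $\eps|f|$ elsewhere. Therefore
\[
 \|\K f-zf\|_p^p-\eps^p\|f\|_p^p\le r^p\omega(A)-\eps^pr^{-Np}\omega(A_N)<0
\]
for large $N$. This contradicts $\nu_F(z)=\eps$.
\end{proof}

\begin{theorem}[Structure of the gap]\label{thm:structure}
Let $1<p<\infty$ and $\eps>0$, and let $\K_F$ be bounded on $L^p(\X,\omega)$.
There is a compact cyclic set $S\subset\Dp$, possibly empty, such that
\[
 \Ceps(\K_F)=\Reps(\K_F)\cup S .
\]
\end{theorem}

\begin{proof}
Let $S$ be the closure of
$\{re^{ij\alpha}:re^{i\alpha}\in\Geps(\K),\ j\in\mathbb Z\}$. It contains the
gap. It is cyclic, since each map $re^{i\alpha}\mapsto re^{ij\alpha}$ is
continuous on $\mathbb C$. By Lemma~\ref{lem:basic} and
Theorem~\ref{thm:cyclic}, $S\subset\Ceps(\K)$. Finally, each point of $S$ has
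the same modulus as a point of $\overline{\Geps(\K)}$.
Propositions~\ref{prop:origin} and~\ref{prop:boundary} therefore give
$S\subset\Dp$.
\end{proof}

\section{Interval Witnesses}

In this section $\X=[0,1]$, $\omega$ is Lebesgue measure, and $S\subset\Dp$ is a
non-empty compact cyclic set. Put $\mathcal R:=\{|z|:z\in S\}$ and fix $b,M$
with
\[
 \max\{\max\mathcal R,\ 1-2\eps\}<b,\qquad b+\eps<M<1 .
\]
We first build, for $r\in\mathcal R$ and $q\in\mathbb N$, a map whose lower norm
on $\{|z|\le b\}$ has minimum $\eps$, attained on $rE_q$. Estimates uniform in
$r$ and $q$ will then allow us to combine infinitely many such maps.

\subsection{Piecewise Affine Blocks}

A block consists of a cycle of intervals $Z$, two layers $U,V$ of preimages, a
layer $W$ on which the density is large, and a background $B$. The large density
suppresses observables on $W$. In this way the block imitates a rectangular
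matrix.

\begin{lemma}[Blocks with prescribed densities]\label{lem:block}
Let $q\in\mathbb N$, $0<\delta<1$, $m\ge0$ and $\beta_Z,\beta_U,\beta_V>0$.
There are a continuous piecewise affine map $F:[0,1]\to[0,1]$ fixing $0$ and
$1$, and a partition of $[0,1]$ into finite unions of intervals $Z,U,V,W,B$,
with the following properties. The set $Z$ consists of $q$ intervals which $F$
permutes cyclically by translations. With
$\beta:=\beta_Z\one_Z+\beta_U\one_U+\beta_V\one_V$,
\begin{equation}\label{eq:flows}
\begin{aligned}
 F_\#(\omega|_U)&=\delta^{-1}\one_Z\,\omega,&
 F_\#(\omega|_W)&=(1-\delta)\beta\,\omega,\\
 F_\#(\omega|_V)&=m\one_U\,\omega,&\qquad
 F_\#(\omega|_B)&=(\delta\beta+\delta^{-1}\one_W+M^p\one_B)\,\omega .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
For $j\in\mathbb Z/q\mathbb Z$ take closed intervals $Z_j,U_j,V_j$ of lengths
$\delta l,l,ml$, omitting $V_j$ if $m=0$. For each of these intervals $T$, take
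a closed interval $W_T$ of length $(1-\delta)\int_T\beta\,d\omega$. Choose $l>0$
so that the remaining length $\omega(B)$ satisfies
\[
 (1-M^p)\,\omega(B)=\delta\int\beta\,d\omega+\delta^{-1}\omega(W).
\]
This is possible because both $1-\omega(B)$ and the right-hand side are positive
multiples of $l$. Place the intervals disjointly in $(0,1)$, and let $F$ map
$Z_j\to Z_{j+1}$, $U_j\to Z_j$, $V_j\to U_j$ and $W_T\to T$ by increasing affine
bijections.

The step function $\varrho:=\delta\beta+\delta^{-1}\one_W+M^p\one_B$ is positive
and has integral $\omega(B)$. Let $I$ be a component of $B$. The values
$y_0,y_1$ of $F$ at its endpoints are already prescribed. Consider the path
which moves monotonically from $y_0$ to $1$, then to $0$, and then to $y_1$. It
visits almost every $y$ a number $N(y)\in\{1,2,3\}$ of times. Traverse it with
speed
\[
 \frac{N(y)\,\omega(B)}{\varrho(y)\,\omega(I)}
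\]
at position $y$. This takes time $\omega(I)$ and defines a piecewise affine map
on $I$ with $F_\#(\omega|_I)=(\omega(I)/\omega(B))\varrho\,\omega$. Summing over
$I$ completes \eqref{eq:flows}.
\end{proof}

\subsection{An Exact Scalar Criterion}

We eliminate the layers one at a time, in the spirit of the Riccati method for
half-linear difference equations; see \cite{DR05}. For $\xi\ge0$ and $c>-\xi$
define
\[
 \kappa(\xi,c):=\min_{t\ge0}\bigl(|1-\xi^{1/p}t|^p+ct^p\bigr).
\]
The expression tends to infinity with $t$, locally uniformly in $(\xi,c)$, so
$\kappa$ is continuous. It is concave in $c$ and satisfies
$\kappa(\lambda\xi,\lambda c)=\kappa(\xi,c)$ for $\lambda>0$. If $|z|^p=\xi$,
then
\begin{equation}\label{eq:kappa}
 |w_1-zw_2|^p+c|w_2|^p\ge\kappa(\xi,c)|w_1|^p
 \qquad\forall w_1,w_2\in\mathbb C,
\end{equation}
with equality when $w_2=t(z,c)w_1$ for a suitable $t(z,c)\in\mathbb C$. Put
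\[
 \tau:=\frac1{p-1},\qquad g(s):=(1+s^\tau)^{-1/\tau}.
\]
For $c>0$ the minimizer is $\xi^{-1/p}(1+(c/\xi)^\tau)^{-1}$ if $\xi>0$, and $0$
if $\xi=0$. Hence
\begin{equation}\label{eq:explicit}
 \kappa(\xi,c)=g(\xi/c),\qquad |t(z,c)|^p=\partial_c\kappa(\xi,c)
 \qquad(c>0).
\end{equation}

Let $n_q(z)$ be the lower norm of $\Pi_q-z$, where $\Pi_q$ is the cyclic shift
on $\ell^p(\mathbb Z/q\mathbb Z)$. For $|z|<1$,
\begin{equation}\label{eq:cycle}
 1-|z|\le n_q(z)\le2,\qquad n_q(z)=1-|z|\iff z\in|z|E_q .
\end{equation}
Indeed, let $z\ne0$ and $u\ne0$. By strict convexity, equality in
$\|\Pi_qu\|\le\|\Pi_qu-zu\|+\|zu\|$ holds exactly when $\Pi_qu=(z/|z|)u$.

Now let $|z|\le b$, $\xi:=|z|^p$ and $\eps\le\eps'<M-b$. The concave function
$c\mapsto M^p\kappa(\xi,c)-c$ on $(0,\infty)$ tends to $-\infty$. It takes the
value $(M-|z|)^p>\eps'^p$ at $c=|z|(M-|z|)^{p-1}$, understood as a limit if
$z=0$. Hence there is exactly one $c_B>0$ with
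\begin{equation}\label{eq:background}
 M^p\kappa(\xi,c_B)-c_B=\eps'^p,\qquad M^p\partial_c\kappa(\xi,c_B)<1 .
\end{equation}
By \eqref{eq:explicit} and the implicit function theorem, $c_B$ is a smooth
function of $(\xi^\tau,\eps')$, including at $\xi=0$. Writing
$\kappa_T:=\kappa(\xi,c_T)$ for $T=B,W,V$, define successively
\begin{equation}\label{eq:constants}
\begin{aligned}
 c_W&:=\delta^{-1}\kappa_B-\eps'^p,&
 \Phi&:=(1-\delta)\kappa_W+\delta\kappa_B,\\
 c_V&:=\beta_V\Phi-\eps'^p,&
 c_U&:=\beta_U\Phi+m\kappa_V-\eps'^p,\\
 c_Z&:=\delta\bigl(n_q(z)^p+\beta_Z\Phi-\eps'^p\bigr),&\qquad
 D(z,\eps')&:=\xi\,\kappa(1,c_Z)+c_U .
\end{aligned}
\end{equation}
Here $c_W>c_B>0$, $\Phi\ge\kappa_B>\eps'^p$ and $c_Z>0$. Thus everything is
defined as soon as $\xi+c_V>0$.

\begin{proposition}[Scalar criterion]\label{prop:criterion}
Let $F$ be a block from Lemma~\ref{lem:block}, and let $z,\eps'$ be as above
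with $\xi+c_V>0$. Then
\begin{equation}\label{eq:criterion}
 \|\K f-zf\|_p^p-\eps'^p\|f\|_p^p\ge D(z,\eps')\int_U|f|^p\,d\omega
 \qquad\forall f\in L^p,
\end{equation}
with equality for some $f$ that is non-zero on $U$. In particular,
$\nu_F(z)\ge\eps'$ if and only if $D(z,\eps')\ge0$, and $D(z,\eps')=0$ implies
$\nu_F(z)=\eps'$.
\end{proposition}

\begin{proof}
For $T=B,W,V$, inequality \eqref{eq:kappa} gives
\[
 \int_T|\K f-zf|^p\,d\omega\ge
 \kappa_T\int|f|^p\,dF_\#(\omega|_T)-c_T\int_T|f|^p\,d\omega .
\]
Add these three inequalities, insert \eqref{eq:flows}, and subtract
$\eps'^p\|f\|_p^p$. By \eqref{eq:background} and \eqref{eq:constants}, the
coefficient of $|f|^p$ vanishes on $B\cup W\cup V$. So the left-hand side of
\eqref{eq:criterion} is at least
\[
 \int_Z\bigl(|\K f-zf|^p+(\beta_Z\Phi-\eps'^p)|f|^p\bigr)d\omega
 +\int_U\bigl(|\K f-zf|^p+c_U|f|^p\bigr)d\omega .
\]
Applying the definition of $n_q(z)$ on each orbit in $Z$ bounds the first
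integral below by
\[
 \delta^{-1}c_Z\int_Z|f|^p\,d\omega=c_Z\int_U|\K f|^p\,d\omega .
\]
On $U$, \eqref{eq:kappa} with spectral parameter $1$ gives
$|zf-\K f|^p+c_Z|\K f|^p\ge\kappa(1,c_Z)\,\xi|f|^p$. This proves
\eqref{eq:criterion}.

For $z=0$, equality holds for $f=\one_U$, since $\rho_F=\beta_U+m$ on $U$ and
$\Phi=\kappa_V=1$. Let $z\ne0$. Choose $f$ constant on each $Z_j$, with values
forming a minimizing vector for $n_q(z)$. Define $f$ on $U$ by
$\K f=t(1,c_Z)\,zf$, noting that $t(1,c_Z)\ne0$. Then define $f$ on $T=V,W,B$,
in this order, by
\[
 f=t(z,c_T)\,\K f\quad\text{on }T .
\]
On $B$ this is an affine fixed-point equation in $L^p(B)$. Its linear part has
norm $M|t(z,c_B)|$, which is less than $1$ by \eqref{eq:explicit} and
\eqref{eq:background}. So it has a solution, and all the inequalities above
become equalities.
\end{proof}

\subsection{Uniform Choice Of The Parameters}

Take $\eps'=\eps$. Let $c_Z^0$ and $D^0(\xi)$ be obtained from $c_Z$ and
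$D(z,\eps)$ by replacing $n_q(z)$ with $1-|z|$. They do not depend on $q$ or on
the argument of $z$. Since $\kappa(1,\cdot)$ is strictly increasing on
$(0,\infty)$, \eqref{eq:cycle} gives
\begin{equation}\label{eq:angular}
 D(z,\eps)-D^0(\xi)=\xi\bigl(\kappa(1,c_Z)-\kappa(1,c_Z^0)\bigr)\ge0,
\end{equation}
with equality exactly when $z\in|z|E_q$. It remains to make $D^0$ touch zero at
a prescribed radius.

\begin{lemma}[Prescribing the radius]\label{lem:tuning}
There are $\delta\in(0,1)$ and $\beta_Z,c_0>0$ with the following property. For
each $r\in\mathcal R$ one can choose $m\ge0$ and $\beta_U,\beta_V>0$, bounded
uniformly in $r$, such that for all $\xi\in[0,b^p]$,
\begin{equation}\label{eq:tuning}
 \xi+c_V>c_0(\xi+r^p),\qquad D^0(\xi)\ge c_0(\xi-r^p)^2,\qquad D^0(r^p)=0 .
\end{equation}
\end{lemma}

\begin{proof}
We split the proof into four steps. All limits are taken as $\delta\downarrow0$
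and are uniform in $r$ and $\xi$.

\step{Step 1: a model function:}
We have $0<-sg'(s)\le g(s)$ for $s>0$, and
\[
 g''(s)=s^{\tau-2}(1+s^\tau)^{-2-1/\tau}(2s^\tau+1-\tau).
\]
Choose $s_1\ge1$ with $g''>0$ on $[s_1,\infty)$. Choose $s_0>s_1$ with
$2g(s_0)<g(s_1)$, and let $L$ be the tangent line of $g$ at $s_0$. On $[0,s_1]$
we have $L\le L(0)\le2g(s_0)<g$. Together with strict convexity on
$[s_1,\infty)$, this shows that $g>L$ on $[0,\infty)\setminus\{s_0\}$.

For $a>0$ put
\[
 A_*:=\kappa(1,a),\qquad u_*:=-A_*/g'(s_0),\qquad v_*:=u_*L(0).
\]
These numbers are positive and tend to $0$ with $a$. Fix $a$ with
$v_*<\eps^p/2$, and set $\beta_Z:=a/\delta$. The model function is
\[
 d_*(s):=A_*s+u_*g(s)-v_*=u_*\bigl(g(s)-L(s)\bigr).
\]
Fix a compact interval $J\subset(s_1,\infty)$ with $s_0$ in its interior and
$r^p\max J\le s_0b^p$ for all $r\in\mathcal R$. Then $d_*(s_0)=d_*'(s_0)=0$.
Moreover, for some $c>0$, we have $d_*''\ge c$ on $J$ and $d_*(s)\ge c(1+s)$
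outside $J$.

\step{Step 2: the influence of $W$ and $B$:}
The function $\kappa_B$ is smooth in $\xi^\tau$, independent of $\delta$, larger
than $\eps^p$, and equal to $1$ at $\xi=0$. Also
\[
 \kappa_W=\bigl(1+\delta^\tau\xi^\tau(\kappa_B-\delta\eps^p)^{-\tau}
 \bigr)^{-1/\tau}.
\]
Thus $1-\Phi$, as a function of $\xi^\tau\in[0,b^{p\tau}]$, vanishes at $0$ and
tends to $0$ in $C^2$. Since
$c_Z^0=a\Phi+\delta((1-\xi^{1/p})^p-\eps^p)$, the chain rule gives
\begin{equation}\label{eq:small}
 |\xi^j\partial_\xi^j(1-\Phi)|\le o(1)\,\xi^\tau,\qquad
 |\xi^j\partial_\xi^j(c_Z^0-a)|\le o(1),\qquad j=0,1,2 .
\end{equation}

\step{Step 3: positive radii:}
Let $r>0$. Put $\lambda:=r^p/s_0\le1$ and $\xi=\lambda s$, and look for
parameters of the form
\[
 m=\lambda u,\qquad\beta_U=\eps^p-\lambda v,\qquad\beta_V=\eps^p+\lambda .
\]
Regard $\Phi$, $A:=\kappa(1,c_Z^0)$ and $\theta:=(1-\Phi)/\lambda$ as functions
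of $s\in[0,b^p/\lambda]$. Then $c_V=\lambda(\Phi-\eps^p\theta)$ and
\[
 d(s):=\lambda^{-1}D^0(\lambda s)=sA-\eps^p\theta+uY-v\Phi,
 \qquad Y:=\kappa(s,\Phi-\eps^p\theta).
\]
None of $\Phi,A,\theta,Y$ depends on $u$ or $v$.

The distinction between $p\le2$ and $p>2$ enters through the uniform estimate
\[
 \xi^\tau/\lambda\le C(1+s).
\]
For $p\le2$ it holds because $\tau\ge1$, so that $\xi^\tau\le\xi=\lambda s$. For
$p>2$ it holds because $0\notin S$, so that $\lambda$ is bounded below. With
\eqref{eq:small} we obtain
\[
 |\theta|\le o(1)(1+s),\qquad\Phi=1+o(1),\qquad A=A_*+o(1),
\]
and $(\theta,\Phi,A)\to(0,1,A_*)$ in $C^2(J)$.

The point $(s,\Phi-\eps^p\theta)/(1+s)$ is therefore within $o(1)$ of
$(s,1)/(1+s)$. The latter lies on the segment from $(0,1)$ to $(1,0)$, a compact
subset of the domain of $\kappa$. For small $\delta$ it follows that
\[
 \xi+c_V>\tfrac12\lambda(1+s)\ge(\xi+r^p)/(2s_0).
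\]
Homogeneity and uniform continuity give $Y=g+o(1)$. Since $\kappa$ is smooth
near $J\times\{1\}$, also $Y\to g$ in $C^2(J)$.

The conditions $d(s_0)=d'(s_0)=0$ form a linear system for $(u,v)$. Its
coefficients tend to those of the system $d_*(s_0)=d_*'(s_0)=0$, whose
determinant is $g'(s_0)\ne0$. For small $\delta$ it thus has a solution, and
$(u,v)\to(u_*,v_*)$. The resulting parameters are positive and uniformly
bounded. Moreover, $|d-d_*|\le o(1)(1+s)$, and $d\to d_*$ in $C^2(J)$. By Step~1
and Taylor's theorem on $J$,
\[
 d(s)\ge c'\,\frac{(s-s_0)^2}{s+s_0}
\]
for small $\delta$, with $c'>0$ independent of $r$. Hence
$D^0(\xi)\ge c'(\xi-r^p)^2/(\xi+r^p)$. As $\xi+r^p\le2$, this proves
\eqref{eq:tuning}.

\step{Step 4: the radius zero:}
If $r=0$, then $p\le2$. Take $m=0$, $\beta_U=\eps^p$ and $\beta_V=1$. Then
$c_V>0$ and $D^0(0)=0$. Since $\tau\ge1$, \eqref{eq:small} gives
\[
 D^0(\xi)=\xi\,\kappa(1,c_Z^0)-\eps^p(1-\Phi)\ge(A_*-o(1))\,\xi .
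\]
Fixing sufficiently small $\delta$ and $c_0$ completes the proof.
\end{proof}

\subsection{Realization Of All Admissible Cyclic Sets}

\begin{theorem}[Realization]\label{thm:realization}
Let $1<p<\infty$ and $\eps>0$, and let $S\subset\Dp$ be compact and cyclic.
There is a continuous map $F:[0,1]\to[0,1]$ such that $\K_F$ is bounded on
$L^p[0,1]$ and
\[
 \Ceps(\K_F)\setminus\Reps(\K_F)=S .
\]
The map can be chosen H\"older continuous of every exponent less than $1$, and
piecewise affine with finitely many pieces if $S$ is finite.
\end{theorem}

\begin{proof}
For $S=\emptyset$ take the identity. Otherwise we proceed in four steps.

\step{Step 1: the blocks:}
A closed cyclic set meets each circle $r\mathbb T$ in the whole circle or in a
union of sets $rE_q$. By separability there are $r_n\in\mathcal R$ and
$q_n\in\mathbb N$ with
\[
 S=\overline{\bigcup_{n\ge1}r_nE_{q_n}} .
\]
Let $F_n$ be the block with period $q_n$ and with the parameters of
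Lemma~\ref{lem:tuning} for $r_n$. Denote its scalar functions by $D_n$ and
$D_n^0$. The densities $\rho_{F_n}$ are uniformly bounded by \eqref{eq:flows}.
Proposition~\ref{prop:criterion}, \eqref{eq:angular} and \eqref{eq:tuning} show
that $\nu_{F_n}\ge\eps$ on $\{|z|\le b\}$, with equality on $r_nE_{q_n}$.

One more block takes care of $|z|\ge b$. Put $\mu:=b+\eps\in(1-\eps,1)$, and let
$F_0$ interpolate $(0,0)$, $(\mu^p/2,1/2)$ and $(1,1)$ affinely. Then
$\rho_{F_0}\ge\mu^p$, so $\nu_{F_0}(z)\ge\mu-|z|$. The normalized indicators
$e_k$ of the intervals $(\mu^{p(k+1)}/2,\mu^{pk}/2]$, $k\ge0$, satisfy
$\K_{F_0}e_k=\mu e_{k+1}$. Testing with $\sum_{k<N}\zeta^{-k}e_k$,
$\zeta\in\mathbb T$, shows that $\mu\mathbb T\subset\sap(\K_{F_0})$. Therefore
\begin{equation}\label{eq:outer}
 \nu_{F_0}(z)=\eps+b-|z|\qquad\text{for }|z|\le1-\eps .
\end{equation}

\step{Step 2: gluing:}
Write $(0,1]$ as a union of adjacent closed intervals $I_0,I_1,\dots$
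accumulating at $0$. On $I_n$ let $F$ be the affinely rescaled copy of $F_n$,
and put $F(0)=0$. This map is continuous, $\rho_F$ is bounded, and
$\nu_F=\inf_{n\ge0}\nu_{F_n}$. Hence $\nu_F\ge\eps$ on $\{|z|<b\}$ and, by
continuity, $\nu_F=\eps$ on $S$. So $S\subset\Geps(\K_F)$.

By \eqref{eq:outer}, $\Reps(\K_F)$ contains $\{b\le|z|\le1-\eps\}$. In view of
Proposition~\ref{prop:location}, the gap is contained in $\{|z|<b\}$.

\step{Step 3: no additional points:}
Fix $z\notin S$ with $|z|<b$. We claim that $\inf_{n\ge1}D_n(z,\eps)>0$.
Otherwise $D_n(z,\eps)\to0$ along a sequence of indices, possibly with
repetitions. By \eqref{eq:angular} and \eqref{eq:tuning}, $r_n\to|z|$ along this
sequence. If $z=0$ or if these $q_n$ are unbounded, then $z\in S$, because $S$
is closed. In the remaining case we may assume that $q_n=q$ is constant. The
difference in \eqref{eq:angular} is then independent of $n$, since $\delta$ and
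$\beta_Z$ are common to all blocks. It must vanish, so $z\in|z|E_q\subset S$.
This proves the claim.

Next, $\inf_n(|z|^p+r_n^p)>0$, since $z\ne0$ or $0\notin S$. By
\eqref{eq:tuning}, the constants $c_V$ of all blocks lie in a compact subset of
$(-|z|^p,\infty)$. The constants $c_Z$ lie in a compact subset of $(0,\infty)$.
The parameters are bounded, and $\Phi$ is continuous in $\eps'$ and independent
of $n$. By \eqref{eq:constants}, the functions $\eps'\mapsto D_n(z,\eps')$ are
therefore defined on a common interval and equicontinuous at $\eps$. So there is
one $\eps'>\eps$ with $D_n(z,\eps')\ge0$ for all $n\ge1$.
Proposition~\ref{prop:criterion} and \eqref{eq:outer} give $\nu_F(z)>\eps$.
Thus $\Geps(\K_F)=S$.

\step{Step 4: regularity:}
Let $\Lambda_n\ge1$ be a Lipschitz constant of $F_n$, and choose
$\omega(I_n)\le\Lambda_n^{-n}$ for $n\ge1$. For $0<\gamma<1$ and $x,y\in I_n$,
\[
 |F(x)-F(y)|\le\min\{\Lambda_n|x-y|,\ \omega(I_n)\}
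 \le\Lambda_n^{\gamma-n(1-\gamma)}|x-y|^\gamma .
\]
These constants are bounded in $n$. Since the endpoints of the intervals are
fixed, $F$ is $\gamma$-H\"older on $[0,1]$. If $S$ is finite, finitely many
blocks suffice.
\end{proof}

\begin{remark}[Flat lower norms and polygons]
Let $0<\eps<1$. If $S$ is an annulus, then $\nu_F$ is a positive constant on an
open set, even for $p=2$. Theorem~\ref{thm:maximum} excludes this for the
resolvent norm. If $S=rE_q$ with $r>0$, the gap is not rotation invariant,
although by \cite{Rid73} the part of $\sap(\K_F)$ in the open unit disc always
is.
\end{remark}

\begin{remark}[The union cannot always be disjoint]\label{rem:overlap}
Let $0<r<1-\eps$ and realize $S=\{r,-r\}$. Add a block with $q=1$ and radius
$r$, in which $\beta_U$ has been lowered slightly. For this block,
$D(r,\eps)<0$, while $D(\cdot,\eps)>0$ near $-r$. The resulting map has
$-r\in\Geps$ and $r\in\Reps$. So the gap itself need not be cyclic, and the
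overlap of $S$ with $\Reps$ must be allowed in Theorem~\ref{thm:structure}.
\end{remark}

\section{Analytic Witnesses And SCI Consequences}

\subsection{A Real-Analytic Expanding Witness}

Prescribing the gap required a careful choice of parameters. The existence of a
gap at some level does not. For $0<t<1$, define maps of $\mathbb R/\mathbb Z$,
with Lebesgue measure $\omega$, by
\[
 h_t(y):=y-\frac{t}{2\pi}\sin(2\pi y),\qquad
 F_t(x):=h_t^{-1}\bigl(3x+\tfrac12\bigr).
\]
Then $F_t$ is real-analytic, $F_t'\ge3/2$, and
$\rho_{F_t}(y)=h_t'(y)=1-t\cos(2\pi y)$.

\begin{proposition}[Gaps for expanding maps]\label{prop:analytic}
Let $1<p<\infty$. For every $t$ sufficiently close to $1$ there is
$\eps\in(0,(1-t)^{1/p}]$ with $\Geps(\K_{F_t})\ne\emptyset$. If $p>2$, this gap
contains a circle of positive radius.
\end{proposition}

\begin{proof}
A $C^2$ expanding circle map has an invariant density which is bounded above and
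away from zero \cite{KS69}. So $\K=\K_{F_t}$ is an isometry for an equivalent
norm, and $\nu_{F_t}>0$ on the open unit disc.

Let $A:=[-\frac1{12},\frac1{12}]$ and $\mu:=12^{-1/p}$. At most one of the three
preimages of a point lies in $A$, and $h_t'>1/8$ on $A^c$. Thus
$F_{t\#}(\omega|_{A^c})$ has density at least $\frac23\cdot\frac18=\mu^p$ on
$A^c$. Also $F_t(A)\subset[\frac14,\frac34]\subset A^c$ and $\|\K\|\le2$. Let
$|z|=\mu/2$. Restricting the residual to $A^c$ and to $A$ gives, respectively,
\[
 \frac\mu2\|f\one_{A^c}\|_p\le\|\K f-zf\|_p,\qquad
 \frac\mu2\|f\one_A\|_p\le\|\K f-zf\|_p+2\|f\one_{A^c}\|_p .
\]
Hence $\nu_{F_t}\ge c$ on this circle, with $c>0$ independent of $t$. If
$\nu_{F_t}(0)=(1-t)^{1/p}<c$, the minimum $\eps>0$ of $\nu_{F_t}$ on
$\{|z|\le\mu/2\}$ is attained at an interior point. That point lies in
$\Geps(\K)$. For $p>2$ it is non-zero by Proposition~\ref{prop:origin}. Only
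countably many orbits are finite, so the gap is rotation invariant by
Lemma~\ref{lem:phase}.
\end{proof}

\subsection{When The Additional Limit Can Be Dropped}

We use the point-evaluation model and the notation of \cite{Sor25}. Thus
$\Omega_\X$ consists of the continuous maps with bounded Koopman operator, and
$\Omega_\X^\alpha$ of those with modulus of continuity $\alpha$. The classes
$\Sigma_k^G$ and $\Pi_k^G$ contain the problems solvable by $k$ successive
limits of finite-query algorithms, with inner and outer error control,
respectively, in the last limit.

By \cite[Theorems~4.8 and~4.9]{Sor25}, computing $\Reps$ is in $\Sigma_2^G$ on
$\Omega_\X$ and in $\Sigma_1^G$ on $\Omega_\X^\alpha$. The bounds for $\Ceps$ in
\cite[Corollary~4.10]{Sor25} are $\Pi_3^G$ and $\Pi_2^G$.

\begin{corollary}[Improved bounds for the closed target]
Let $1<p<\infty$. For $\eps\ge1$, computing $\Ceps(\K_F)$ is in $\Sigma_2^G$ on
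$\Omega_\X$ and in $\Sigma_1^G$ on $\Omega_\X^\alpha$. For every $\eps>0$, the
same bounds hold on the subclasses of maps that are injective outside a null
set.
\end{corollary}

\begin{proof}
In these cases $\Ceps=\Reps$ by Proposition~\ref{prop:location}.
\end{proof}

\begin{remark}
The maps used in \cite[Theorem~5.7]{Sor25} to exclude $\Pi_1^G$ for the closed
target are bijections. Their closed and regularized targets therefore coincide,
so that obstruction does not come from a gap.
\end{remark}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
assumption&gap\\\hline
$\eps\ge1$, or $F$ injective a.e.&empty\\
$\eps<1$, $1<p\le2$&inside a compact cyclic $S\subset\Ceps\cap\{|z|<1-\eps\}$\\
$\eps<1$, $2<p<\infty$&inside a compact cyclic
$S\subset\Ceps\cap\{0<|z|<1-\eps\}$
\end{tabular}
\medskip
\caption{Constraints on $\Geps(\K_F)$. Every compact cyclic subset of $\Dp$ is
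the gap of a continuous interval map.}
\label{tab:summary}
\end{table}

\section{Conclusion And Outlook}

For a bounded Koopman operator on $L^p(\X,\omega)$, with $1<p<\infty$ and
$\omega$ finite, the closed approximate point pseudospectrum arises from the
regularized one by adding a compact cyclic subset of $\Dp$. Every such subset is
needed for some continuous interval map. The distinction made in \cite{Sor25} is
thus a real one for Koopman operators, and it is confined to noninvertible
dynamics. The following questions are not settled here.

\begin{itemize}
\item \textbf{Partly covered cyclic sets:} By Remark~\ref{rem:overlap}, $\Reps$
may cover a part of $S$. We have not determined which non-cyclic sets can
remain.
\item \textbf{Regularity:} Proposition~\ref{prop:analytic} produces gaps for
analytic maps without prescribing them. Can the gap of a real-analytic map have
interior points?
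\item \textbf{Endpoint spaces:} Our proofs use strict convexity and the
finiteness of $p$ and $p'$. The possible gaps on $L^1$ and $L^\infty$ require a
separate analysis.
\end{itemize}

\end{document}
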